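\documentclass[letterpaper]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\teq}{\mathit{TEQ}}
\newcommand{\bp}{\mathit{BP}}
\newcommand{\mc}{\mathit{MC}}
\newcommand{\dom}{\overline{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}

\title{A continuum of minimal stable, monotonic, and composition-consistent tournament solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A conjecture by \citet{Schw90}, now known to be false, would have yielded a stable, monotonic, and composition-consistent tournament solution that does not contain the bipartisan set. We show that such solutions exist in abundance. A concrete one satisfies Schwartz's retentiveness axiom and discards a bipartisan winner among eight alternatives. With high probability, a prescribed set of at least $(\log n)^8$ alternatives of a random tournament of order $n$ is the choice set of some solution with the three properties. Continuum many of these solutions are inclusion-minimal. The bipartisan set becomes the unique finest one as soon as some winner is required to dominate at least half of the other alternatives.
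\end{abstract}

\section{Introduction}

A \emph{tournament} $T=(A,\succ)$ consists of a finite nonempty set of alternatives and a dominance relation that holds in exactly one direction between any two of them. We write $x\succeq y$ if $x\succ y$ or $x=y$, and identify subsets of $A$ with the subtournaments they induce. Let $D_X(y)=\{x\in X\mid y\succ x\}$ be the \emph{dominion} and $\dom_X(y)=\{x\in X\mid x\succ y\}$ the \emph{dominators} of $y$ in $X$. A nonempty set $M$ is a \emph{component} if every alternative outside $M$ dominates all or none of $M$. Replacing each alternative $i$ of a tournament $Q$ by a component $A_i$ gives the \emph{product} $Q[A_i]$ with \emph{summary} $Q$ and \emph{parts} $A_i$.

A \emph{tournament solution} $S$ selects a nonempty subset of every tournament, is invariant under isomorphisms, and selects only the dominant one of two alternatives. It is
\begin{itemize}
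\item \emph{stable} \citep{BrHa11} if $S(A)\subseteq B\subseteq A$ implies $S(B)=S(A)$ (condition $\widehat\alpha$), and $S(B)=S(C)$ implies $S(B\cup C)=S(B)$ (condition $\widehat\gamma$);
\item \emph{monotonic} if a chosen alternative stays chosen when an edge is reversed in its favor;
\item \emph{composition-consistent} if $S(Q[A_i])=\bigcup_{i\in S(Q)}S(A_i)$.
\end{itemize}
We call $S$ \emph{admissible} if it has all three properties. It \emph{refines} $S'$, written $S\subseteq S'$, if $S(T)\subseteq S'(T)$ for all $T$.

Two admissible solutions are classical \citep[see][]{Lasl97,BBSS18}. The \emph{minimal covering set} $\mc$ \citep{Dutt88} is the smallest nonempty set $X$ such that each $y\notin X$ has $D_X(y)\subseteq D_X(x)$ for some $x\in X$. It is refined by the \emph{bipartisan set} $\bp$, the support of the unique probability vector $p$ with $Gp\le0$, where $G=(g_{xy})$ is the skew-adjacency matrix \citep{LLL93a,FiRy95}.

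\citet{Schw90} proposed a third candidate. A nonempty set $X$ is \emph{$S$-retentive} if it contains $S(\dom_A(x))$ for each $x\in X$ that has dominators, and the tournament equilibrium set $\teq$ is recursively defined as the union of the minimal $\teq$-retentive sets. Schwartz's conjecture that there is only one such set would have made $\teq$ admissible \citep{LLL93b,BrHa11}, and a weaker conjecture by \citet{Bran11} would have done the same for the minimal extending set. Neither solution contains $\bp$; both can even be disjoint from it \citep{BrGr23}. However, \citet{BCK13} refuted both conjectures, and \citet{BrSe13} gave a counterexample of order $24$ to the first. This leaves the question of whether these attempts had to fail. Does every admissible solution contain $\bp$? More generally, how far do the axioms determine the winners?

In this paper, we show that they determine very little. We begin with a concrete solution that also satisfies the axiom behind $\teq$.

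\begin{theorem}\label{thm:concrete}
There is an admissible refinement $S$ of $\mc$ such that $S(T)$ is $S$-retentive in every tournament $T$, and $\bp(T)\not\subseteq S(T)$ for some $T$ of order $8$.
\end{theorem}

Our main result is that, in a typical tournament, the choice set can be prescribed. Logarithms are to base $2$.

\begin{theorem}\label{thm:random}
Fix sets $X\subseteq A$ with $|A|=n$ and $|X|\ge(\log n)^8$, and let $T$ be a uniformly random tournament on $A$. With probability tending to $1$ as $n\to\infty$, there is an admissible refinement $S$ of $\mc$ with $S(T)=X$.
\end{theorem}

The solution depends on $T$ and $X$, but it is defined, and satisfies the axioms, on all tournaments. Infinitely many such prescriptions can be combined.

\begin{theorem}\label{thm:continuum}
There are $2^{\aleph_0}$ inclusion-minimal admissible tournament solutions.
\end{theorem}

On the other hand, one mild additional requirement makes $\bp$ the unique finest solution. Recall that $S$ is \emph{regular} if it selects all alternatives whenever all dominions have the same size.

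\begin{theorem}\label{thm:bp}
For a stable and composition-consistent solution $S$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\bp\subseteq S$.
\item[(ii)] $S(T)\cap\bp(T)\ne\emptyset$ for all $T$.
\item[(iii)] For all $T$, some member of $S(T)$ dominates at least half of the other alternatives.
\end{enumerate}
If $S$ is also monotonic, these conditions hold if and only if $S$ is regular.
\end{theorem}

The closest earlier results concern the average size of choice sets. \citet{BBSS18} showed that no stable solution selects fewer alternatives on average than $\bp$, so that $\bp$ is \emph{one} minimal admissible solution. They also showed that $\bp$ is the only regular admissible solution that attains this average at every order. \citet{Bran26} proved that it is even the only stable one. Theorem~\ref{thm:continuum} shows that the corresponding statement for set inclusion fails, even with monotonicity and composition-consistency, and Theorem~\ref{thm:bp} says exactly what restores it.

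Several ideas are borrowed. Lemma~\ref{lem:grow} follows the way \citet{BrFi08} compute $\mc$, and the alternating sequence in Lemma~\ref{lem:smallest} adapts the uniqueness proof of \citet{Dutt88}. Theorem~\ref{thm:continuum} uses the two-copy construction of \citet{BrSe13}. The combination of the minimax theorem with cyclic components in the proof of Theorem~\ref{thm:bp} appears, under other hypotheses, in \citet[Section~4.3]{Bran26}.

\section{The Construction}

We call a tournament \emph{strong} if it is strongly connected, and \emph{prime} if it has order at least $3$ and its only components are the singletons and itself. Products with a prime summary are strong. We use the following standard facts \citep[see][]{Gall67,Lasl97}. A strong tournament of order greater than $1$ is a product with prime summary in exactly one way, and each proper component lies inside one part. Two components, one of which is strong, are nested or disjoint. For a component $M$, let $D_Z(M)$ be the set of members of $Z\setminus M$ that are dominated by $M$.

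The idea is to add new reasons for discarding an alternative to the definition of $\mc$. A \emph{rule} $(P,\cF)$ consists of a prime tournament $P$ and a family $\cF$ of subsets of $P$. We require that $\cF$ is invariant under the automorphisms of $P$ and that no $F\in\cF$ contains a dominion $D_P(i)$ with $i\in P$. Fix a set $\cR$ of rules with pairwise non-isomorphic tournaments. A \emph{block} of a tournament $Z$ is a component of the form $P[M_i]$ with $(P,\cF)\in\cR$.

A set $D\subseteq Z$ is \emph{losing} in $Z$ if there is a component $M$ of $Z$, called a \emph{witness}, such that $D\subseteq M\cup D_Z(M)$ and
\begin{itemize}
\item $M$ is a singleton and $D\cap M=\emptyset$, or
\item $M=P[M_i]$ is a block and $D\cap M\subseteq\bigcup_{i\in F}M_i$ for some $F\in\cF$.
\end{itemize}
The empty set and all subsets of losing sets are losing. A witness is strong and has a member outside $D$. Moreover, witnesses can be restricted:
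\begin{itemize}
\item[(R)] If $Y\subseteq Z$ contains the witness $M$, or $M$ is a block and $Y$ meets all its parts, then $M\cap Y$ is a witness for $D\cap Y$ in $Y$.
\end{itemize}

We say that $Z$ \emph{absorbs} $y\notin Z$ if $D_Z(y)$ is losing in $Z$, and then speak of a witness for $y$. A nonempty set $Z\subseteq A$ is \emph{absorbing} in $A$ if it absorbs all of $A\setminus Z$. Our solution $S_\cR$ will select the smallest absorbing set. For $\cR=\emptyset$, this is $\mc$. The difficulty, as with $\teq$, is to rule out several minimal sets.

A \emph{pair} $(Z,Z')$ consists of two subsets of a tournament that are both absorbing in $Z\cup Z'$. Its size is $|Z|+|Z'|$. A subset of $Z$ is \emph{saturated} in $Z$ if it meets all parts of every block of $Z$ that it meets. A \emph{core} of the pair is a nonempty subset of $Z\cap Z'$ that is saturated in both $Z$ and $Z'$.

\begin{lemma}\label{lem:grow}
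If $(Z,Z')$ and all smaller pairs have cores, then $(Z,Z')$ has a core that is absorbing in $Z\cup Z'$.
\end{lemma}

\begin{proof}
Let $C$ be a maximal core. Let $B\subseteq Z\setminus C$ and $B'\subseteq Z'\setminus C$ consist of the alternatives not absorbed by $C$. An alternative $y\in B'\setminus B$ lies outside $Z$, so it has a witness $M$ in $Z$. By (R), $M$ is disjoint from $C$. Then $D_C(y)\subseteq D_C(m)$ for all $m\in M$, so $M\subseteq B$ and $B$ absorbs $y$. The same holds with the roles exchanged.

Hence, if $B\cup B'\neq\emptyset$, then $(B,B')$ is a smaller pair and has a core $C'$. A block of $Z$ that meets $C'$ but not $C$ lies in $B$, because all its members have the same dominion in $C$. Thus $C\cup C'$ is saturated in $Z$, and likewise in $Z'$. This contradicts maximality.
\end{proof}

\begin{lemma}\label{lem:comp}
Let $Y$ be absorbing in $A$.
\begin{enumerate}
\item[(a)] If $A=Q[A_i]$, then $\{i\mid Y\cap A_i\ne\emptyset\}$ is absorbing in $Q$.
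\item[(b)] If a component $M$ of $A$ meets $Y$, then $Y\cap M$ is absorbing in $M$, or $(Y\cap M)\cup D_Y(M)$ is losing in $Y$ with a witness disjoint from $M$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $Y\cap A_i=\emptyset$, and let $K$ be a witness for some $y\in A_i$. Each nonempty set $Y\cap A_j$ is a component of $Y$ and is contained in or disjoint from $D_Y(y)$. If $K\subseteq A_j$, then $\{j\}$ is a witness for $i$. Otherwise, $K$ is a block and a union of such sets, each lying inside a part of $K$. Its image in $Q$ is then a witness for $i$.

(b) Suppose that $y\in M\setminus Y$ is not absorbed by $M_0=Y\cap M$, and let $K$ be a witness for $y$ in $Y$. By (R), $K\not\subseteq M_0$. If $M_0\subsetneq K$, then $K=P[K_i]$ is a block and $M_0\subseteq K_i$ for some $i$. Then $y$ dominates $K_j$ for all $j\in D_P(i)$, which the definition of a rule excludes. So $K$ is disjoint from $M$. Some member of $K$ dominates $y$, and hence $K$ dominates $M_0$. Since $D_Y(M)\subseteq D_Y(y)$, the set $K$ is the required witness.
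\end{proof}

\begin{proposition}\label{prop:main}
If every pair has a core, then every tournament $A$ has a smallest absorbing set $S_\cR(A)$. The solution $S_\cR$ is an admissible refinement of $\mc$, and $S_\cR(P)=P$ for all $(P,\cF)\in\cR$.
\end{proposition}

\begin{proof}
If $Y$ is absorbing in a block $M$, then the pair $(M,Y)$ has a core, so $Y$ meets all parts of $M$. In particular, $P$ has no proper absorbing subset.

Next, absorption is transitive: if $Y$ is absorbing in $Z$ and $Z$ is absorbing in $A$, then $Y$ is absorbing in $A$. Indeed, let $y\in A\setminus Z$ have witness $M$ in $Z$. If $M\cap Y=\emptyset$, then $D_Y(y)$ is contained in the losing set $D_Y(m)$, where $m\in M$. Otherwise, apply Lemma~\ref{lem:comp}(b) within $Z$. In its first case, $Y$ absorbs $y$ by (R) and the previous paragraph. In its second case, $Y$ absorbs $y$ because $D_Y(y)\subseteq(Y\cap M)\cup D_Y(M)$.

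Any two absorbing sets of $A$ form a pair. By Lemma~\ref{lem:grow} and transitivity, their intersection contains an absorbing set of $A$. So $S=S_\cR$ is well-defined, and $S\subseteq\mc$ because $\mc(A)$ is absorbing.

By transitivity, $S(A)=Z$ holds if and only if $Z$ has no proper absorbing subset and $Z$ absorbs each single $y\in A\setminus Z$. This gives $\widehat\alpha$ and $\widehat\gamma$. It also shows that weakening an unchosen alternative does not change the choice set, which implies monotonicity.

Finally, let $A=Q[A_i]$, $Y=S(A)$, and $U=\bigcup_{i\in S(Q)}S(A_i)$. Consider $y\in A_i\setminus U$. If $i\in S(Q)$, a witness for $y$ in $S(A_i)$ is also one in $U$. Otherwise, take a witness for $i$ in $S(Q)$. A block lifts to a block of $U$, and a singleton $\{j\}$ can be replaced by any member of $S(A_j)$. Hence $U$ is absorbing and $Y\subseteq U$. Conversely, let $i\in S(Q)$. By Lemma~\ref{lem:comp}(a), $Y$ meets $A_i$. The second case of Lemma~\ref{lem:comp}(b) would make $Y\setminus A_i$ absorbing in $Y$. So $Y\cap A_i$ is absorbing in $A_i$ and contains $S(A_i)$. Thus $Y=U$.
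\end{proof}

It remains to find cores. Consider a pair $Z=Q[Z_i]$, $Z'=Q'[Z'_j]$ with prime summaries. Fix a witness in $Z$ for every member of $Z'\setminus Z$, and give each $y\in Z'$ a \emph{label} $\lambda(y)$ as follows. If $y$ or its witness lies in $Z_i$, then $y$ has the \emph{ordinary} label $i$. Otherwise, the witness is $Z$ itself, $Q$ belongs to a rule, and $y$ has as its \emph{exceptional} label a set $F\in\cF$ as in the definition of a witness. Put $N(i)=\{i\}\cup D_Q(i)$ and $N(F)=F$. Then:
\begin{itemize}
\item[(L1)] If $y\succeq x$ and $x\in Z_k$, then $k\in N(\lambda(y))$.
\item[(L2)] If $\lambda(y)=i$ is ordinary, then $x\succeq y$ for some $x\in Z_i$.
\end{itemize}
The members of $Z$ are labeled symmetrically. We call $(i,j)$ a \emph{match} if some member of $Z_i$ has label $j$ and some member of $Z'_j$ has label $i$. In particular, $(i,j)$ is a match if $Z_i\cap Z'_j\ne\emptyset$. Write $Z_{\succ i}=\bigcup_{k\succ i}Z_k$, and define $Z'_{\succ j}$ likewise. These sets are nonempty.

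\begin{lemma}\label{lem:smallest}
In a smallest pair $(Z,Z')$ without a core, both sets are strong and of order greater than $1$, and at least one of their prime summaries belongs to a rule.
\end{lemma}

\begin{proof}
Let $Y$ be the top cycle of $Z$, that is, the strong subset that dominates all other members of $Z$. A witness in $Z$ lies in $Y$ or is dominated by $Y$. In the latter case, the absorbed alternative dominates nothing in $Y$. So $(Y,Z')$ is a pair. As blocks are strong, its cores are cores of $(Z,Z')$. Hence $Z=Y$ is strong, and so is $Z'$. If $Z=\{z\}$, then $z$ dominates $Z'\setminus\{z\}$ and cannot be absorbed by $Z'$. Then $z\in Z'$, so $Z'=\{z\}$ is a core. Thus both orders exceed $1$.

Suppose that neither summary belongs to a rule, so that all labels are ordinary.

\emph{Step 1: There is a match.} Suppose not. Then $Z\cap Z'=\emptyset$. We construct an infinite sequence $z_0,z_1,\dots$, taken alternately from $Z$ and $Z'$ and lying in parts with indices $k_0,k_1,\dots$, such that for all $s<t$,
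\begin{equation}\label{eq:ladder}
z_t\succ z_s\ \text{ if $t-s$ is odd,}\qquad k_t\succ k_s\ \text{ if $t-s$ is even.}
\end{equation}
This is impossible in a finite tournament. Start with any $z_0\in Z$. Given $z_t$, let $k_{t+1}=\lambda(z_t)$, and use (L2) to choose $z_{t+1}\succ z_t$ in this part. By (L1), $k_{t+1}\succeq k_s$ for $s=t-1,t-3,\dots$. Since there is no match, $k_{t+1}\ne k_{t-1}$. So $k_{t+1}\succ k_{t-1}\succeq k_s$, which also excludes $k_{t+1}=k_s$. For $s=t-2,t-4,\dots$, the label $k_{s+1}$ of $z_s$ is dominated by $k_{t+1}$, so $z_{t+1}\succ z_s$ by (L1).

\emph{Step 2: If $(i,j)$ is a match, then $(Z_{\succ i},Z'_{\succ j})$ is a pair.} Let $x\in Z_i$ have label $j$, and let $y\in Z'_{\succ j}$. By (L1), $y\succ x$, and hence $\lambda(y)\succeq i$. If $\lambda(y)=i$, then $y$ dominates nothing in $Z_{\succ i}$. Otherwise, $y$ or its witness lies in $Z_{\succ i}$. The other direction is symmetric.

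This smaller pair has a core. Every block of $Z$ or $Z'$ lies inside a part, so it is also a core of $(Z,Z')$, a contradiction.
\end{proof}

\section{The Concrete Solution}

Let $P$ be the tournament on $\{1,\dots,7\}$ with the following dominator sets. The underlined alternatives form $\mc(\dom_P(i))$.
\[
\begin{array}{lcl@{\qquad}lcl}
\dom_P(1)&=&\{\underline3,4,\underline6,\underline7\}, &
\dom_P(2)&=&\{\underline1,\underline4,\underline5\},\\
\dom_P(3)&=&\{\underline2,\underline5,\underline6\}, &
\dom_P(4)&=&\{\underline3,\underline5,\underline7\},\\
\dom_P(5)&=&\{1,6,\underline7\}, &
\dom_P(6)&=&\{\underline2,\underline4,\underline7\},\\
\dom_P(7)&=&\{\underline2,3\}.
\end{array}
\]
Following underlined entries, one gets from every alternative to $2$ and from $2$ to every alternative. So $P$ has no proper $\mc$-retentive subset.

The weight vector $p=(7,9,5,1,5,1,7)$ satisfies $Gp=0$. Let $M$ be a component with $1<|M|<7$. By skew-symmetry, the same equation holds for the restriction of $p$ to $M$, and for the tournament obtained by contracting $M$ and adding up its weights. Skew-adjacency matrices of even order are nonsingular \citep{LLL93a,FiRy95}, so $|M|\in\{3,5\}$. Then $M$ or the contraction is a $3$-cycle with equal weights. But no three weights are equal, and their total $35$ is not divisible by $3$. Hence $P$ is prime.

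Let $F$ be the $3$-cycle $\{1,2,3\}$. Automorphisms preserve weights and dominion sizes, so they fix $1$, $2$, and $7$, and therefore $3$. No dominion lies in $F$. Thus $(P,\{F\})$ is a rule, and we let $\cR$ consist of this rule alone. Put $w(1)=6$, $w(2)=4$, and $w(3)=5$. Then
\begin{equation}\label{eq:w}
\text{for each $i\in F$, the alternative $w(i)\notin F$ dominates $i$ and the dominator of $i$ in $F$.}
\end{equation}

\begin{lemma}\label{lem:two}
For this $\cR$, no tournament is the union of two of its losing sets.
\end{lemma}

\begin{proof}
Let the sets have witnesses $M$ and $M'$. If these are disjoint, say with $M$ dominating $M'$, then the second set avoids $M$ and the first misses a member of $M$. If $M=M'$, both miss a common member of $M$. Otherwise, we may assume that $M=P[M_i]$ and $M'\subseteq M_i$. If $i\notin F$, both sets miss a common member of $M'$. If $i\in F$, both avoid $M_{w(i)}$.
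\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concrete}]
Suppose that $(Z,Z')$ is a smallest pair without a core. By Lemma~\ref{lem:smallest}, we may assume that $Q=P$. We extend the two steps of that lemma to exceptional labels.

\emph{Step 1.} Suppose that there is no match. We may assume that some $z_0\in Z_7$ has an ordinary label. This is clear unless $Q'=P$. In that case, compare a member of $Z_7$ with a member of $Z'_7$. The dominant one has an ordinary label because $7\notin F$, and we exchange $Z$ and $Z'$ if necessary.

Construct the sequence from $z_0$ as before. Terms of odd index dominate $z_0$, so their labels are ordinary. The construction can thus only stop at a term $z_t$ with label $F$ and even $t\ge2$. Then $k_1,k_3,\dots,k_{t-1}\in F$. Put $k_{t+1}=w(k_1)$, which dominates all these indices by \eqref{eq:ladder} and \eqref{eq:w}. Any $z_{t+1}$ in this part dominates $z_0,z_2,\dots,z_t$. Now continue as before, noting three points.
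\begin{itemize}
\item Later terms of even index dominate $z_{t+1}$. As $k_{t+1}\notin F$, their labels are ordinary.
\item For odd $s>t+1$, the index $k_s$ dominates both $k_1$ and $w(k_1)$. So $k_s\notin F$ by \eqref{eq:w}, and $z_s\succ z_t$ as required.
\item It may happen that $k_{t+2}=k_t$ without a match. Then $z_{t-1}$ and $z_{t+1}$ are both absorbed by $Z_{k_t}$, and Lemma~\ref{lem:two} lets us choose $z_{t+2}\in Z_{k_t}$ dominating both. The later steps only use $k_{t+2}\succeq k_t$.
\end{itemize}
We obtain an infinite sequence that satisfies \eqref{eq:ladder} apart from at most one equality, a contradiction.

\emph{Step 2.} Let $(i,j)$ be a match. If $y\in Z'_{\succ j}$ has label $F$, then $i\in F$, because $y$ dominates a member of $Z_i$. By \eqref{eq:w}, any member of $Z_{w(i)}$ is a singleton witness for $y$ in $Z_{\succ i}$. Ordinary labels are treated as before. So $(Z_{\succ i},Z'_{\succ j})$ is a pair, and it has an absorbing core by Lemma~\ref{lem:grow}.

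Let $C$ be the union of these cores over all matches, and let $I=\{i\mid C\cap Z_i\ne\emptyset\}$. Since $C\subseteq Z\cap Z'$, every $i\in I$ belongs to a match. By Lemma~\ref{lem:comp}(a), $I$ contains an absorbing set of $\dom_P(i)$. This tournament is too small to have blocks, so $\mc(\dom_P(i))\subseteq I$. Thus $I$ is $\mc$-retentive, and $I=P$. If $Q'=P$, then $C$ meets all parts of $Z'$ for the same reason. All other blocks lie inside parts, so $C$ is a core of $(Z,Z')$, a contradiction.

By Proposition~\ref{prop:main}, $S=S_\cR$ is an admissible refinement of $\mc$. To prove retentiveness, let $x\in Z=S(A)$, and let $y\notin Z$ dominate $x$ and have witness $M$. If $x\notin M$, then $M\subseteq\dom_Z(x)$. Otherwise, $M=P[M_i]$ and $x\in M_i$ for some $i\in F$. By \eqref{eq:w}, any member of $M_{w(i)}$ is then a singleton witness for $y$ in $\dom_Z(x)$. So if $x$ has dominators, $\dom_Z(x)$ is absorbing in $\dom_A(x)$, and $S(\dom_A(x))\subseteq Z$.

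Finally, let $T$ arise from $P$ by adding an alternative $8$ with dominion $F$. Then $S(T)=P$. If $8$ were not in $\bp(T)$, the vector defining $\bp(T)$ would be $p/35$. This is impossible because $F$ has weight $21/35>1/2$.
\end{proof}

\section{The Random Solutions}

Let $T$ be a tournament on $A$ with $|A|=n$, and let $X\subseteq A$ have size $k\ge(\log n)^8$. Throughout this section, $n$ exceeds a sufficiently large absolute constant, and
\[
\varepsilon=(\log n)^{-3},\qquad s_0=\lceil\log(1/\varepsilon)\rceil,\qquad r=\lceil\log n\rceil+6 .
\]
For $t\in A$, let $N(t)=\{i\in X\mid t\succeq i\}$, and let $u_t\colon X\to\{\pm1\}$ equal $1$ exactly on $N(t)$. The \emph{density} of a subset of $X$ is its size divided by $k$. We call $(T,X)$ \emph{typical} if the following hold.
\begin{itemize}
\item[(T1)] $T|_X$ is prime and has no nontrivial automorphism.
\item[(T2)] For distinct $t_1,\dots,t_s\in A$ with $s\le s_0+1$, the vector $(u_{t_1},\dots,u_{t_s})$ takes each of its $2^s$ possible values on a set of density within $\varepsilon$ of $2^{-s}$.
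\item[(T3)] For any $2r$ distinct alternatives $t_1,\dots,t_r\in A$ and $j_1,\dots,j_r\in X$, fewer than $k/2$ alternatives $i\in X$ admit some $v\in A$ with $u_{t_s}(i)=-u_v(j_s)$ for all $s$.
\end{itemize}

\begin{lemma}\label{lem:typical}
For fixed $X$ and uniformly random $T$, the probability that $(T,X)$ is typical tends to $1$.
\end{lemma}

\begin{proof}
Almost all tournaments are prime \citep{EFHM72} and have no nontrivial automorphism \citep{Moon68}. By Hoeffding's inequality, (T2) fails with probability at most $(2n)^{s_0+2}\cdot2e^{-\varepsilon^2k/2}=o(1)$.

For (T3), fix the $2r$ alternatives and condition on all edges incident to $j_1,\dots,j_r$. This determines a list of at most $n$ vectors $(-u_v(j_s))_s$. For the other $i\in X$, the vectors $(u_{t_s}(i))_s$ are independent and uniform, and each is on the list with probability at most $2^{-6}$. A failure requires this for at least $k/3$ of them, which has probability at most $2^k2^{-2k}$. Finally, $n^{2r}2^{-k}=o(1)$.
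\end{proof}

A typical $(T,X)$ defines a rule with $P=T|_X$ and $\cF=\{N(t)\mid t\in A\setminus X\}$. Indeed, (T2) shows that no member of $\cF$ contains a dominion of $P$. We identify the possible labels for this rule with the members of $A$, which agrees with the notation $N(\cdot)$.

\begin{lemma}\label{lem:identity}
Let $(T,X)$ be typical, let $\varphi,\psi\colon X\to A$, and put $h(i,j)=u_{\varphi(j)}(i)+u_{\psi(i)}(j)$. Suppose that $h(i,j)\ne0$ for at most $100\varepsilon k^2$ choices of $(i,j)$, and $\varphi(j)=\varphi(j')$ for at most $100\varepsilon k^2$ choices of $(j,j')$. Then $\varphi(j)=j$ on a set of density at least $9/10$.
\end{lemma}

\begin{proof}
Discard each $j$ for which more than $\sqrt\varepsilon k$ values $h(i,j)$ are nonzero, or more than $\sqrt\varepsilon k$ alternatives have the image $\varphi(j)$. This discards density at most $200\sqrt\varepsilon$. Suppose that the conclusion fails. Then we can greedily choose $j_1,\dots,j_r$ among the remaining non-fixed points so that all $j_s$ and $t_s=\varphi(j_s)$ are distinct. Indeed, each choice excludes at most $2+2\sqrt\varepsilon k$ candidates, and $r\sqrt\varepsilon=o(1)$. All but $r\sqrt\varepsilon k$ alternatives $i$ have $h(i,j_s)=0$ for every $s$. Taking $v=\psi(i)$ contradicts (T3).
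\end{proof}

Note that, by (T2), any two maps $\varphi,\psi$ satisfy
\begin{equation}\label{eq:sum}
\sum_{i,j}h(i,j)\le4\varepsilon k^2 .
\end{equation}

\begin{lemma}\label{lem:random}
Let $\cR$ consist of rules defined by typical $(T,X)$. Suppose that, of any two distinct rules, one has order less than the parameter $s_0$ of the other. Then every pair has a core.
\end{lemma}

\begin{proof}
Let $(Z,Z')$ be a smallest pair without a core. By Lemma~\ref{lem:smallest}, we may assume that $Q=T|_X$ belongs to a rule. Choose arbitrary representatives $x_i\in Z_i$.

\emph{Case 1: $Q'$ belongs to a different rule.} By symmetry, assume that $|Q|$ is less than the parameter $s_0$ of $Q'$. By (T2) for $Q'$, some $j\in Q'$ lies outside all sets $N(\lambda(x_i))$. Any $y\in Z'_j$ then dominates all $x_i$. So $N(\lambda(y))=X$, contradicting (T2).

\emph{Case 2: $Q'=Q$.} Choose $y_j\in Z'_j$, and put $\varphi(j)=\lambda(y_j)$ and $\psi(i)=\lambda(x_i)$. By (L1),
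\begin{equation}\label{eq:cover}
i\in N(\varphi(j))\quad\text{or}\quad j\in N(\psi(i))\qquad\text{for all }i,j\in X.
\end{equation}
So $h\ge0$, and by \eqref{eq:sum}, at most $2\varepsilon k^2$ values of $h$ are nonzero.

Let $s$ be the least number of values that $\varphi$ or $\psi$ takes on a set of the form $X\setminus N(t)$. Say that it is attained by $\psi$ and $t$. Then $\psi$ has a constant value $t'$ on some $J\subseteq X\setminus N(t)$ of density at least $(1/2-\varepsilon)/s$. By \eqref{eq:cover}, $J\subseteq N(\varphi(j))$ for all $j\notin N(t')$. These labels $\varphi(j)$ take at least $s$ values, all different from $t$. If $s\le s_0$, then (T2) gives
\[
1/2-\varepsilon\le s(2^{-s-1}+\varepsilon)\le1/4+s_0\varepsilon,
\]
which is false. So $s>s_0$.

By \eqref{eq:cover}, each fiber $\varphi^{-1}(v)$ lies in $N(\psi(i))$ for all $i\notin N(v)$. Its density is therefore at most $2^{-s_0}+\varepsilon\le2\varepsilon$. The same holds for $\psi$. By Lemma~\ref{lem:identity}, each of the two maps fixes a set of density at least $9/10$.

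Now let $y\in Z'_j$ be arbitrary. It dominates every $x_i$ with $j\succ i$ and $\psi(i)=i$. So $N(\lambda(y))\cap N(j)$ has density greater than $1/3$, and (T2) forces $\lambda(y)=j$. Symmetrically, all members of $Z_i$ have label $i$.

\emph{Case 3: $Q'$ belongs to no rule.} All members of $Z$ have ordinary labels. By (L2), choose $y_i\in Z'_{\lambda(x_i)}$ with $y_i\succeq x_i$, and put $\varphi(i)=\psi(i)=\lambda(y_i)$. For $j\in Q'$, let
\[
X_j=\{i\in X\mid\lambda(x_i)=j\}\qquad\text{and}\qquad L_j=\bigcup_{j\succ l}X_l
\]
have densities $a_j$ and $d_j$. By (L1),
\begin{equation}\label{eq:lower}
i\in N(\varphi(i))\ \text{ for all }i\in X,\qquad L_j\subseteq N(\lambda(y))\ \text{ for all }y\in Z'_j .
\end{equation}
Since $j$ has a dominator in $Q'$, it follows that $X_j\subseteq N(t)$ for some $t$. Let $X_j\ne\emptyset$ and $\Lambda=\varphi(X_j)$. Then $X_j\subseteq\bigcup_{v\in\Lambda}N(v)$ and $L_j\subseteq\bigcap_{v\in\Lambda}N(v)$, so (T2) gives the following bounds.
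\begin{itemize}
\item If $|\Lambda|=1$ or $t\in\Lambda$, then $a_j+d_j\le1/2+\varepsilon$.
\item If $|\Lambda|=2$ and $t\notin\Lambda$, then $a_j\le3/8+3\varepsilon$ and $d_j\le1/4+\varepsilon$.
\item If $|\Lambda|\ge3$, then $a_j\le1/2+\varepsilon$ and $d_j\le1/8+\varepsilon$.
\end{itemize}
In all cases, $d_j+a_j/2\le1/2+3\varepsilon-a_j/16$. As $Q'$ is a tournament, $\sum_ja_j(d_j+a_j/2)=1/2$. Hence $\sum_ja_j^2\le48\varepsilon$.

By \eqref{eq:lower}, $h(i,i')\ge0$ unless $i$ and $i'$ lie in the same set $X_j$. So at most $48\varepsilon k^2$ values of $h$ are negative, and by \eqref{eq:sum}, at most $50\varepsilon k^2$ are positive. Moreover, $\varphi(i)=\varphi(i')$ implies $h(i,i')=2$. By Lemma~\ref{lem:identity}, $\varphi$ fixes a set of density at least $9/10$.

Let $i\in X_j$ and $y\in Z'_j$. Every fixed point $l\notin X_j$ with $i\succ l$ lies in $L_j$, since otherwise \eqref{eq:lower} gives $i\in N(\varphi(l))=N(l)$. As $a_j\le\sqrt{48\varepsilon}$, the set $N(\lambda(y))\cap N(i)$ has density greater than $1/3$. So $\lambda(y)=i$.

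\emph{Conclusion in Cases 2 and 3.} Let $U_i=\bigcup_{x\in Z_i}Z'_{\lambda(x)}$. Since the representatives were arbitrary, all members of $U_i$ have label $i$. By (R), $(Z_i,U_i)$ is a pair. It is smaller than $(Z,Z')$ and thus has a core $C_i$. The set $\bigcup_iC_i$ meets all parts of $Z$ and, in Case 2, all parts of $Z'$. All other blocks lie inside parts, so this set is a core of $(Z,Z')$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
By Lemma~\ref{lem:typical}, we may assume that $(T,X)$ is typical. Let $\cR$ consist of its rule. By Lemma~\ref{lem:random} and Proposition~\ref{prop:main}, $S_\cR$ is an admissible refinement of $\mc$, and $X$ has no proper absorbing subset. By the choice of $\cF$, the set $X$ is absorbing in $A$. Hence $S_\cR(T)=X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:continuum}]
For $l=1,2,\dots$, choose a tournament $T_l$ on a set $A_l$ and an alternative $a_l\in A_l$. Let $T'_l$ arise by reversing all edges incident to $a_l$. This reversal preserves the uniform distribution. So by Lemma~\ref{lem:typical}, we can arrange that both tournaments are typical for the set $A_l\setminus\{a_l\}$, and that the orders grow as fast as Lemma~\ref{lem:random} requires. Picking one of the two rules for each $l$ yields an admissible solution $S_\omega$ for every $\omega\in\{0,1\}^{\mathbb N}$.

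The intersection of a chain of admissible solutions is admissible, because on any finite set of tournaments it coincides with a member of the chain. By Zorn's lemma, each $S_\omega$ has a minimal admissible refinement. There are at most $2^{\aleph_0}$ solutions, so it suffices to show that no stable $S$ refines both $S_\omega$ and $S_{\omega'}$ when $\omega_l\ne\omega'_l$ for some $l$.

Let $X=A_l\setminus\{a_l\}$. Such an $S$ discards $a_l$ from both tournaments, so $S(T_l)=S(T'_l)=S(X)$ by $\widehat\alpha$. Let $X_1$ and $X_2$ be the two complementary dominions of $a_l$, and let $Y=Y_1\cup Y_2$ be a disjoint copy of $X$. As in \citet{BrSe13}, orient the edges between the copies by $X_1\succ Y_2\succ X_2\succ Y_1\succ X_1$. Adding any member of one copy to the other copy gives a tournament isomorphic to $T_l$ or $T'_l$, with the added alternative in the role of $a_l$. By $\widehat\gamma$, $S(X\cup Y)$ equals both $S(X)$ and $S(Y)$, a contradiction.
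\end{proof}

\section{The Bipartisan Set}

\begin{proof}[Proof of Theorem~\ref{thm:bp}]
Clearly, (i) implies (ii) and regularity. It implies (iii) because $Gp\le0$ gives $p^\top G\mathbf 1\ge0$, so that some row of $G$ in the support of $p$ has a nonnegative sum.

Now suppose that $X=S(T)$ does not contain $\bp(T)$, and let $p$ be the vector defining $\bp(X)$. Some $a\notin X$ has $\sum_xg_{ax}p(x)>0$, since otherwise $p$ would also define $\bp(T)$. By the uniqueness of $p$, no probability vector $q$ on $X$ satisfies $\sum_xg_{bx}q(x)\le0$ for all $b\in X\cup\{a\}$. By the minimax theorem, there are nonnegative integers $m_b$ with
\[
\sum_{b\in X\cup\{a\}}m_b\,g_{bx}\ge1\qquad\text{for all }x\in X .
\]
Let $c>\max_bm_b$ be odd. Let $Z=X[Z_x]$, where each $Z_x$ is the cyclic tournament of order $c$, in which every alternative dominates the next $(c-1)/2$. By symmetry, $S(Z_x)=Z_x$, and therefore $S(Z)=Z$.

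Form a list of new alternatives. It contains $c\,m_a$ alternatives with dominion $\bigcup_{a\succ x}Z_x$ in $Z$. For each $x\in X$ and $z\in Z_x$, it also contains $m_x$ alternatives with dominion $D_Z(z)$. Every $y$ on the list has $S(Z\cup\{y\})=Z$ by composition-consistency. For the first kind, we use $S(X\cup\{a\})=X$. For the second kind, we use that $\{z,y\}$ is a component with $z\succ y$. For $z\in Z_x$, summing over the list gives
\[
\sum_yg_{yz}=c\sum_bm_b\,g_{bx}-m_x\ge1 .
\]

Let $W$ consist of $2|Z|$ copies of the list and possibly one more copy of one entry, so that the parity of $|W|$ can be chosen freely. Then $|W|\ge2|Z|$ and $\sum_{y\in W}g_{yz}\ge|Z|$ for all $z\in Z$. By $\widehat\gamma$, $S(Z\cup W)=Z$, however the edges within $W$ are oriented. Every $z\in Z$ dominates fewer than half of the other alternatives, so (iii) fails. If $|W|$ is odd and $W$ is cyclic, then $\bp(Z\cup W)=W$, so (ii) fails.

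Finally, let $S$ be monotonic, and make $|Z|+|W|$ odd. For each $z\in Z$, reverse edges from $W$ to $z$ until $z$ dominates exactly half of the other alternatives. By monotonicity and stability, we still have $S(Z\cup W)=Z$ for every orientation of $W$. The numbers $b_y=\sum_{z\in Z}g_{yz}$ for $y\in W$ now sum to $0$ and have the parity of $|W|-1$. For every $B\subseteq W$,
\[
\sum_{y\in B}b_y\le|Z|\min\{|B|,|W|-|B|\}\le|B|(|W|-|B|).
\]
So the integers $(|W|-1-b_y)/2$ sum to at least $\binom{|B|}2$ over each $B$, with equality for $B=W$. By the theorem of \citet{Land53}, they are the dominion sizes of a tournament on $W$. With this orientation, all dominions in $Z\cup W$ have the same size, and $S$ is not regular.
\end{proof}

In particular, the concrete solution of Theorem~\ref{thm:concrete} is disjoint from the bipartisan set in some tournament, and so is every minimal admissible solution other than $\bp$ itself.

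\end{document}
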